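\documentclass{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\def\NN{\mathbb N}
\def\QQ{\mathbb Q}
\def\RR{\mathbb R}
\def\CC{\mathbb C}
\def\BB{\mathcal B}
\def\cC{\mathcal C}
\def\cP{\mathcal P}
\def\cS{\mathcal S}
\def\eps{\varepsilon}

\begin{document}

\title[Expressing and proving properties of operators]{Expressing properties of Hilbert space operators by identities and the complexity of proving them}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Computer proofs about linear operators deal with statements that assume polynomial identities in operators and their adjoints and claim that further identities can be solved. We determine what such identities express on Hilbert spaces and how hard such statements are. With the unilateral shift as a coefficient, solvability of an identity on $\ell^2$ expresses exactly the effectively analytic properties. On separable spaces, the true statements form a $\Pi^1_2$-complete set. This remains so if there are no assumptions, and also if the claim is just that a square root exists. For claims that are linear in the unknowns, such as range inclusions, the set is $\Pi^0_4$-complete. We also show that the operators on $\ell^2$ having a square root do not form a Borel set, and we give an explicit statement whose validity on arbitrary Hilbert spaces is equivalent to $2^{\aleph_0}<\aleph_\omega$.
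\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

This work is about how far proofs of statements on Hilbert space operators can be automated. A typical statement assumes some identities and claims that some equation has a solution. Hofstadler, Raab, and Regensburger~\cite{HRR21} prove such statements by searching for an element of a prescribed form in the noncommutative polynomial ideal generated by the assumptions. Their two guiding examples concern bounded operators on Hilbert spaces. One claims that $AXB=C$ is solvable, and the other claims that an operator $P$ factors as $Q^*Q$.

In~\cite{HRR22}, the same authors obtain a semi-decision procedure for the statements that hold in every preadditive semicategory. Two questions remain for the operators that the examples are actually about. Which properties can be expressed by identities with undetermined operators? And which kind of procedure would recognize all statements that are true on Hilbert spaces?

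Our answer to the first question is an operator analog of the theorem of Davis, Putnam, Robinson, and Matiyasevich that the Diophantine sets of integers are the computably enumerable ones~\cite{Mat93}. Throughout, polynomials have coefficients in $\QQ(\mathrm i)$ and may involve the adjoints of their arguments. We identify operators on $\ell^2$ with their matrices, and $S$ denotes the unilateral shift.

\begin{theorem}\label{thm analytic}
A set $\cP\subseteq\BB(\ell^2)^h$ is effectively analytic, that is $\Sigma^1_1$, if and only if there is a polynomial $f$ such that
\[
\cP=\{A \mid f(S,A,B)=0\text{ for some tuple $B$ of operators on }\ell^2\}.
\]
If finitely many arbitrary operators are allowed as further coefficients, one obtains exactly the analytic sets.
\end{theorem}

The shift serves to fix a basis. Without it, every expressible property is invariant under unitary conjugation. The next theorem answers the second question. Its first two parts cover the two kinds of claims treated in~\cite{HRR21}.

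\begin{theorem}\label{thm complexity}
Consider statements about bounded operators on separable Hilbert spaces whose assumptions are finitely many polynomial identities.
\begin{enumerate}
\item The true statements claiming an identity form a $\Pi^0_2$-complete set. So do those claiming that a polynomial in the operators is positive.
\item The true statements claiming solvability of a finite system of linear equations form a $\Pi^0_4$-complete set. So do those claiming one range inclusion.
\item The true statements claiming solvability of a finite system of polynomial equations form a $\Pi^1_2$-complete set. So do
\begin{enumerate}
\item those claiming that a polynomial in the operators has a square root;
\item those with no assumptions, two given operators, and one equation in finitely many unknowns.
\end{enumerate}
\end{enumerate}
\end{theorem}

Consequently, every sound calculus whose theorems form a $\Sigma^1_2$ set misses some true statement. This applies to all calculi with finite, mechanically checkable proofs, even with an oracle for arithmetic truth or with the $\omega$-rule added. Part (3b) shows that the word problem is not the source of the difficulty, since there the ideal of assumptions is zero. It also yields an equation that is always solvable although no Borel map, and in particular no polynomial, produces a solution (Corollary~\ref{cor no formula}).

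What takes us beyond the arithmetical hierarchy is a result on square roots, whose existence has been studied since~\cite{HLS53}, see also~\cite{CM87}.

\begin{theorem}\label{thm squares}
The set $\{Y^2\mid Y\in\BB(\ell^2)\}$ is complete analytic. It is not a Borel set even for the norm topology.
\end{theorem}

On nonseparable spaces, a short statement can depend on the size of the continuum.

\begin{theorem}\label{thm continuum}
The following statement holds on all Hilbert spaces, separable or not, if and only if $2^{\aleph_0}<\aleph_\omega$. Hence it is independent of ZFC, provided that ZFC is consistent.
\begin{quote}
Let $A=A^*$ commute with $S_1$ and $S_2$, where $S_1^*S_1=S_2^*S_2=1$ and $S_1^*S_2=0$. Then there are $V,Y,Z$ such that $V$ commutes with $A,S_1,S_2,S_1^*,S_2^*$, $V^2=0$, and $B=A(1-V^*V-VV^*)$ satisfies $YBZB=B$.
\end{quote}
\end{theorem}

The closest earlier results that we know of stay within the first levels of the arithmetical hierarchy. Implications between identities of projections are undecidable~\cite{Fri21}, and so is positivity in tensor products of free algebras~\cite{MSZ23}. Several problems on nonlocal games are complete for the second level~\cite{MNY22,DM26}. Part (1) of Theorem~\ref{thm complexity} is in the spirit of these results and is included for comparison. Its upper bound comes from the known semidefinite approximations of~\cite{PNA10,FNT14}. In our proofs, the passage from trees to matchings follows an idea of Aharoni, Magidor, and Shore~\cite{AMS92}, and simulating register machines by finitely many relations is a classical technique. An analog of Theorem~\ref{thm squares} for homeomorphisms of the circle is proved in~\cite{GP07}.

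Section~\ref{sec roots} relates square roots to branches of trees, and Section~\ref{sec machines} describes the resulting operators by finitely many identities. Theorem~\ref{thm analytic} is proved in Section~\ref{sec analytic}, Theorem~\ref{thm complexity} in Sections~\ref{sec nonlinear} and~\ref{sec linear}, and Theorem~\ref{thm continuum} in Section~\ref{sec nonseparable}. We begin by fixing terminology and collecting the standard facts that we use.

\section{Preliminaries and notation}

Operators are bounded, and Hilbert spaces are complex. They are separable except in Section~\ref{sec nonseparable}. The norm of a tuple is the largest norm of its entries. We let $\NN=\{0,1,\dots\}$ and write $\eps_n$ for the unit vectors of $\ell^2=\ell^2(\NN)$ and of $\ell^2(\NN^r)$. On $\ell^2$, we put
\[
S\eps_n=\eps_{n+1},\qquad D\eps_n=2^{-n}\eps_n .
\]
If $U,U'$ are contractions, $C$ is an operator, and $|\alpha|<1$, then the contraction principle shows that
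\begin{equation}\label{eq stein}
V=C+\alpha U'VU^* \quad\Longleftrightarrow\quad V=\sum_{k\ge0}\alpha^kU'^kCU^{*k}.
\end{equation}

A \emph{polynomial} in a finite set $X$ of indeterminates is an element of $\QQ(\mathrm i)\langle X,X^*\rangle$. We usually write polynomials as identities, with small letters for indeterminates and the corresponding capitals for operators. A \emph{solution} of a finite set $F$ of polynomials is a tuple of operators on one Hilbert space at which all $f\in F$ vanish. The set $F$ has the same solutions as the single polynomial $\sum_{f\in F}f^*f$.

A \emph{statement} is a pair of finite sets of polynomials, the \emph{assumptions} $F$ in $X$ and the \emph{claim} $G$ in $X\cup Y$. It is \emph{true} if every solution $A$ of $F$ extends to a solution $(A,B)$ of $G$ on the same space. The claim is \emph{linear} if each of its monomials contains at most one occurrence of a letter from $Y\cup Y^*$. By Douglas' lemma~\cite{Dou66}, a range inclusion $\mathcal R(P)\subseteq\mathcal R(Q)$ is the linear claim $p=qy$. Positivity of $P$ is the claim $p=y^*y$.

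We use the effective classes $\Sigma^0_k,\Pi^0_k,\Sigma^1_k,\Pi^1_k$ as in~\cite{Mos09,Soa87}. Completeness of sets of statements refers to computable many-one reductions. As a subset of $\CC^{\NN\times\NN}$, the set $\BB(\ell^2)$ is arithmetical, and so are the graphs of its operations. Borel and analytic sets of operators refer to this embedding unless the norm topology is mentioned.

A \emph{tree} is a set of finite sequences of natural numbers that is closed under taking prefixes. A \emph{branch} is an infinite sequence all of whose prefixes lie in the tree. A subset of a Cantor space is \emph{effectively closed} if its complement is the union of a computably enumerable set of cylinders. We need the following facts.
\begin{enumerate}
\item[(F1)] From an index of a $\Sigma^1_1$ subset $\cS$ of a Cantor space, one can compute a computable map $\omega\mapsto T_\omega$ to trees such that $\omega\in\cS$ if and only if $T_\omega$ has a branch. The problem whether $\cS$ is the whole space is $\Pi^1_2$-complete, and hence not $\Sigma^1_2$. See~\cite[Chapters 3 and 4]{Mos09}.
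\item[(F2)] The trees with a branch form a complete analytic, and hence non-Borel, set~\cite[Theorem 27.1]{Kec95}.
\item[(F3)] For a computably enumerable subset of $\NN$, being equal to $\NN$ is $\Pi^0_2$-complete and being cofinite is $\Sigma^0_3$-complete~\cite[Chapter IV]{Soa87}.
\end{enumerate}

Given a Borel probability measure $\mu$ on a Polish space and a uniformly bounded Borel family $A(\omega)$ of tuples on $\ell^2$, the \emph{direct integral} of this family acts pointwise on $L^2(\mu;\ell^2)$.

\begin{lemma}\label{lemma selection}
Suppose that every $A(\omega)$ extends to a solution $(A(\omega),B)$ of $G$ with $\|B\|\le C$. Then the same holds for the direct integral, and for direct sums of such integrals with respect to different measures.
\end{lemma}

\begin{proof}
The set of pairs $(\omega,B)$ in question is Borel. By the Jankov--von Neumann theorem~\cite[Theorem 18.1]{Kec95}, one can choose $B(\omega)$ in a $\mu$-measurable way. We let $B(\omega)$ act pointwise, and then take direct sums.
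\end{proof}

\section{Square roots}\label{sec roots}

In this section, we attach to every tree a direct sum of weighted shifts that has a square root exactly when the tree has a branch. The summands are the vertices of a graph, and the sum of two adjacent summands is a square.

For $\sigma\subseteq\NN$, let $D_\sigma$ be the diagonal operator with entry $2^{-n}$ at $n\in\sigma$ and entry $1$ elsewhere. With $\sigma^c=\NN\setminus\sigma$, we define
\[
W_\sigma=D_{\sigma^c}\,S\,D^2\,D_\sigma .
\]
For $\sigma\subseteq\tau$, multiplying out gives a square root of norm at most $1$:
\begin{equation}\label{eq pair}
W_\sigma\oplus W_\tau=\begin{pmatrix}0&D_{\tau\setminus\sigma}\\ D_{\tau^c}SD^2D_\sigma&0\end{pmatrix}^2 .
\end{equation}
Since $D_\sigma D_{\sigma^c}=D$, we have $W_\sigma^n=D_{\sigma^c}(SD^3)^{n-1}SD^2D_\sigma$ for $n\ge1$. So there are numbers $\gamma_n>0$, independent of $\sigma$, with
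\begin{equation}\label{eq powers}
W_\sigma^n\eps_0=\begin{cases}\gamma_n\eps_n&\text{if }n\in\sigma,\\ 2^{-n}\gamma_n\eps_n&\text{if }n\notin\sigma.\end{cases}
\end{equation}

We fix a computable bijection $t\mapsto t^+$ from all finite sequences to the odd numbers, and a computable bijection $t\mapsto t^-$ from the nonempty finite sequences to the even numbers. A tree $T$ determines a bipartite graph on $\NN$ with two kinds of edges:
\begin{itemize}
\item $\{t^-,t^+\}$ for every nonempty sequence $t$;
\item $\{t^-,u^+\}$ for every nonempty $t\in T$, where $u$ is $t$ without its last entry.
\end{itemize}
We also fix a computable map $\nu\colon\NN\to\NN$ that takes every value infinitely often, and we set
\[
\sigma_v(T)=\begin{cases}\{n\mid n\ge v\text{ and }\nu(n)=v\}&\text{if $v$ is even},\\
\{n\mid n<v,\text{ or }\nu(n)=v,\text{ or $\nu(n)$ is adjacent to }v\}&\text{if $v$ is odd}.\end{cases}
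\]
If $v$ is even and adjacent to $w$, then $\sigma_v(T)\subseteq\sigma_w(T)$. For all other pairs $v\ne w$, the set $\sigma_v(T)\setminus\sigma_w(T)$ is infinite, as it contains all large $n$ with $\nu(n)=v$. Finally, we define
\[
A_T=\bigoplus_{v\in\NN}W_{\sigma_v(T)}
\]
on $\ell^2(\NN^2)$, where $\eps_{v,n}$ is the $n$-th unit vector of the $v$-th summand.

\begin{proposition}\label{prop roots}
The operator $A_T$ has a square root if and only if $T$ has a branch. In this case, it has a square root of norm at most $1$.
\end{proposition}

\begin{proof}
Let $t_0=\emptyset,t_1,t_2,\dots$ be the prefixes of a branch. We match $t_k^+$ with $t_{k+1}^-$, and $t^+$ with $t^-$ for all remaining sequences $t$. This is a perfect matching of the graph. Applying~\eqref{eq pair} to each of its edges gives the required square root.

Conversely, let $Y^2=A_T$. Let $H_n$ be the closed span of all $\eps_{v,n}$ with $v\in\NN$, identified with $\ell^2$. By~\eqref{eq powers}, $A_T^n$ restricts to an invertible diagonal operator $\Lambda_n\colon H_0\to H_n$. Hence the closure of the range of $A_T^n$ is $\bigoplus_{k\ge n}H_k$. As $Y$ commutes with $A_T$, its block matrix $(Y_{kn})$ is lower triangular, and
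\[
Y_{nn}=\Lambda_nM\Lambda_n^{-1},\qquad\text{where }M=Y_{00}.
\]
For $n\in\sigma_v(T)\setminus\sigma_w(T)$, the $(v,w)$-entry of $Y_{nn}$ is $2^nM_{vw}$. Since $Y$ is bounded, $M_{vw}=0$ unless $v=w$, or $v$ is even and adjacent to $w$.

With $K=\Lambda_1^{-1}Y_{10}$, the blocks $(0,0)$ and $(1,0)$ of $Y^2=A_T$ read
\[
M^2=0,\qquad KM+MK=1 .
\]
The diagonal entries of $M^2$ are the $M_{vv}^2$, so $M$ has zero diagonal. We give the edge $\{v,w\}$, with $v$ even, the weight $M_{vw}K_{wv}$. Then the diagonal entries of $KM+MK=1$ say that the weights of the edges at each vertex sum to $1$.

Put $\varphi(\emptyset)=1$. For nonempty $t\in T$, let $\varphi(t)$ be the weight of the edge of the second kind at $t^-$. The sum at $t^-$ shows that $\{t^-,t^+\}$ has weight $1-\varphi(t)$. So the sum at $t^+$ gives
\[
\varphi(t)=\sum_{t'\in T\text{ a child of }t}\varphi(t'),
\]
and the sum at $\emptyset^+$ gives the same for $t=\emptyset$. Thus every sequence with $\varphi\neq0$ has a child in $T$ with $\varphi\ne0$. Starting from $\emptyset$, we obtain a branch.
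\end{proof}

Later we also need that all $A_T$ are compact perturbations of one square. Let $Q$ be the operator on $\ell^2(\NN^2)$ that acts on the summands $2j$ and $2j+1$, for every $j$, as the square root~\eqref{eq pair} of $W_\emptyset\oplus W_\NN$. Let $\Delta\eps_{v,n}=2^{-v-n}\eps_{v,n}$.

\begin{lemma}\label{lemma perturbation}
For every tree $T$, there are operators $Z_1,Z_2,Z_3$ with
\[
Q\Delta=\Delta Z_1,\qquad Q^*\Delta=\Delta Z_2,\qquad A_T-Q^2=\Delta Z_3 .
\]
Moreover, the map $T\mapsto A_T$ is norm continuous.
\end{lemma}

\begin{proof}
The matrices of $Q$ and $Q^*$ have at most one nonzero entry in each row and column, and they change $v$ and $n$ by at most $1$. This gives $Z_1$ and $Z_2$. Below $v$, the set $\sigma_v(T)$ agrees with $\emptyset$ for even $v$ and with $\NN$ for odd $v$. Therefore
\[
(A_T-Q^2)\eps_{v,n}=\lambda_{v,n}\eps_{v,n+1},
\]
where $|\lambda_{v,n}|\le4^{-n}$, and $\lambda_{v,n}=0$ for $v>n+1$. This gives $Z_3$ with $\|Z_3\|\le4$. It also gives continuity, because each $\lambda_{v,n}$ is a locally constant function of $T$.
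\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm squares}]
The set of squares is the image of a Borel map, so it is analytic. The remaining assertions follow from (F2), Proposition~\ref{prop roots}, and the norm continuity of $T\mapsto A_T$.
\end{proof}

\section{Register machines}\label{sec machines}

The operator $A_T$ is determined by an array of zeros and ones. We now show that finitely many identities can impose any effectively closed condition on such arrays. For the applications, it is important to control all solutions of these identities.

Let $\Omega=\{0,1\}^{\NN^3}$, let $m\ge0$, and let $r\ge3$. The \emph{standard operators} at $c=(c_0,\dots,c_m)\in\Omega^{m+1}$ act on $\ell^2(\NN^r)$. They are the shifts $S_1,\dots,S_r$ in the $r$ coordinates and the diagonal operators
\[
D_i\eps_n=2^{-n_i}\eps_n\quad(1\le i\le r),\qquad P_l\eps_n=c_l(n_1,n_2,n_3)\,\eps_n\quad(0\le l\le m).
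\]
We call $s_i,d_i,p_l$ the \emph{main} indeterminates, and we abbreviate
\[
e_i=1-s_is_i^*,\qquad e=e_1\cdots e_r,\qquad \delta=d_1\cdots d_r .
\]
The values of these polynomials are denoted by $E_i$, $E$, and $\Delta$.

\begin{proposition}\label{prop coding}
From an index of an effectively closed set $\cC\subseteq\Omega^{m+1}$, one can compute $r\ge 3$ and a finite set $F_\cC$ of polynomials, in the main and some auxiliary indeterminates, with the following properties.
\begin{enumerate}
\item For every $c\in\cC$, the standard operators at $c$ extend to a solution in which the auxiliary operators are projections.
\item On every Hilbert space, taking $S_i=1$ and all other operators zero gives a solution, called the trivial one.
\item In every solution, $\Delta$ is positive and $H_0=\ker\Delta$ reduces the main operators. On $H_1=H_0^\perp$, they are unitarily equivalent to a direct sum of direct integrals of standard operators with respect to measures on $\cC$. If $E$ has rank one, they are equivalent on $H_1$ to the standard operators at a single $c\in\cC$.
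\end{enumerate}
\end{proposition}

\begin{proof}
By a \emph{condition} we mean an equation $c_l(n_1,n_2,n_3)=b$ with $b\in\{0,1\}$. Let $\mathcal L$ be a computably enumerable set of finite lists of conditions, consisting of lists that describe cylinders with union $\Omega^{m+1}\setminus\cC$ and of all lists $(\gamma,\gamma',\neg\gamma)$. No $c\in\cC$ satisfies all conditions of a list in $\mathcal L$.

We use nondeterministic machines with $r$ registers holding natural numbers $n_1,\dots,n_r$. Such a machine has finitely many states and transitions. Every transition carries one of the following instructions, and we assign a polynomial $\tau$ to it.
\begin{center}
\begin{tabular}{ll}
increase $n_i$ by one & $\tau=s_i$\\
decrease $n_i$ by one, allowed only if $n_i>0$ & $\tau=s_i^*$\\
do nothing, allowed only if $n_i=0$ & $\tau=e_i$\\
record the condition $c_l(n_1,n_2,n_3)=1$ & $\tau=p_l$\\
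record the condition $c_l(n_1,n_2,n_3)=0$ & $\tau=1-p_l$
\end{tabular}
\end{center}
Runs start in a state $\kappa_0$ with all registers zero. Register machines compute all partial computable functions~\cite{Min67}. So we can construct a machine whose runs ending in a certain state $\kappa_1$ record exactly the lists in $\mathcal L$. It guesses a list, verifies that the list lies in $\mathcal L$, and then records its conditions one after another.

We take one auxiliary indeterminate $u_\kappa$ for every state, and let $F_\cC$ consist of
\begin{gather*}
s_i^*s_i=1,\qquad d_i=e_i+\tfrac12s_id_is_i^*,\qquad s_is_j=s_js_i,\quad s_i^*s_j=s_js_i^*\quad(i\ne j),\\
p_l=p_l^*p_l,\qquad p_ld_i=d_ip_l\quad(i\le3),\qquad p_ls_i=s_ip_l\quad(i>3),\\
u_\kappa=u_\kappa^*u_\kappa,\qquad u_{\kappa_0}e=e,\qquad u_{\kappa_1}=0,\qquad u_{\kappa'}\tau u_\kappa=\tau u_\kappa ,
\end{gather*}
with one identity of the last form for each transition from $\kappa$ to $\kappa'$.

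Property (2) is immediate. For (1), let $U_\kappa$ project onto the closed span of those $\eps_n$ for which some run reaches the state $\kappa$ with register contents $n$ and records only conditions satisfied by $c$. Then $U_{\kappa_1}=0$, and the other identities hold by construction.

For (3), consider any solution. The projections $E_i$ commute. Let $L$ be the range of $E$, and write $S^n=S_1^{n_1}\cdots S_r^{n_r}$ and $|n|=n_1+\dots+n_r$. Since $S_i^*L=0$, the spaces $S^nL$ are mutually orthogonal and their sum reduces all $S_i$. By~\eqref{eq stein},
\[
D_i=\sum_{k\ge0}2^{-k}S_i^kE_iS_i^{*k},\qquad \Delta=\sum_{n\in\NN^r}2^{-|n|}S^nE(S^n)^*.
\]
Thus $\Delta$ is positive and $H_1=\bigoplus_nS^nL\cong\ell^2(\NN^r)\otimes L$. On this space, $S_i$ and $D_i$ act in the standard way on the first factor.

The projection $P_l$ commutes with $S_i$ and $S_i^*$ for $i>3$, and hence with all $D_i$. So it is reduced by $H_1$ and by the joint eigenspaces $\eps_n\otimes L$. It acts on $\eps_n\otimes L$ by a projection on $L$ that depends only on $l,n_1,n_2,n_3$. We denote this projection by $\Pi_\gamma$, where $\gamma$ is the condition $c_l(n_1,n_2,n_3)=1$, and we put $\Pi_{\neg\gamma}=1-\Pi_\gamma$.

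Take a run that ends in $\kappa_1$ and records $(\gamma_1,\dots,\gamma_k)$. The operators of its transitions carry $\eps_0\otimes\xi$ to a vector $\eps_n\otimes\Pi_{\gamma_k}\cdots\Pi_{\gamma_1}\xi$. By the last line of identities, this vector lies in the range of $U_{\kappa_1}=0$. Hence
\[
\Pi_{\gamma_k}\cdots\Pi_{\gamma_1}=0\qquad\text{for all }(\gamma_1,\dots,\gamma_k)\in\mathcal L .
\]
For the lists $(\gamma,\gamma',\neg\gamma)$, this says that $\Pi_{\gamma'}\Pi_\gamma=\Pi_\gamma\Pi_{\gamma'}\Pi_\gamma$. The right-hand side is self-adjoint, so all $\Pi_\gamma$ commute. The other lists show that their joint spectral measure on $\Omega^{m+1}$ is concentrated on $\cC$. Decomposing $L$ into cyclic subspaces $L^2(\mu)$ gives the asserted form. If $\dim L=1$, there is only one measure, and it is a point mass.
\end{proof}

We combine this with the previous section. Given a computable family $T=(T_\omega)_{\omega\in\Omega^m}$ of trees, let $\cC(T)$ be the set of all $(c_0,\omega)\in\Omega^{m+1}$ such that
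\[
c_0(v,n,k)=1\iff n\in\sigma_v(T_\omega).
\]
As the graph of a computable map, $\cC(T)$ is effectively closed, uniformly in $T$. We define the polynomial
\begin{equation}\label{eq a}
a=\bigl(p_0+(1-p_0)d_2\bigr)\,s_2\,d_2^2\,\bigl(1-p_0+p_0d_2\bigr)\,e_3\cdots e_r .
\end{equation}

\begin{lemma}\label{lemma a}
The value of $a$ at the standard operators at $(c_0,\omega)\in\cC(T)$ is $A_{T_\omega}\oplus0$, where the first summand acts on $\ell^2(\NN^2\times\{0\})$. It has a square root if and only if $T_\omega$ has a branch, and then it has one of norm at most $1$.
\end{lemma}

\begin{proof}
The first assertion follows from the definition of $W_\sigma$. Since $A_{T_\omega}$ is injective, the second summand is the kernel of $A_{T_\omega}\oplus0$. Every square root leaves this kernel invariant, so its compression to the first summand is a square root of $A_{T_\omega}$. Now Proposition~\ref{prop roots} applies.
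\end{proof}

\section{Analytic properties}\label{sec analytic}

To prove Theorem~\ref{thm analytic}, we treat all operators of Section~\ref{sec machines} as unknowns. We use the shift to rule out the space $H_0$, on which we have no control, and to turn arrays into matrices.

For $c\in\Omega$, let $[c]$ be the infinite matrix with entries
\[
[c]_{ij}=\sum_{k\ge0}2^{-k}c(i,j,k).
\]
Every matrix with entries in $[0,2]$ has this form. Let $\alpha=2/3$ and $\beta=3/4$, so that $\alpha\beta=1/2$. For a computable family $T=(T_\omega)_{\omega\in\Omega^m}$, let $G_T$ consist of $F_{\cC(T)}$ and the following identities, with new indeterminates $s,d,z,y,v_1,v_2$:
\begin{gather*}
e=1-ss^*,\qquad d=e+\tfrac12sds^*,\qquad d=\delta z,\qquad y^2=a,\\
(1-\alpha s_2)(1-\alpha s_3)(v_1-\alpha s_1v_1s^*)=e,\\
(1-\beta s_1)(1-\beta s_3)(v_2-\beta s_2v_2s^*)=e .
\end{gather*}

\begin{lemma}\label{lemma decoding}
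Consider solutions of $G_T$ on $\ell^2$ in which $s$ is the shift $S$.
\begin{enumerate}
\item In every such solution, $d$ has the value $D$, and there is $\omega=(c_1,\dots,c_m)$ such that $T_\omega$ has a branch and
\begin{equation}\label{eq decoding}
(V_1^*P_lV_2)_{ij}=2^{-i-j}[c_l]_{ij}\qquad(1\le l\le m,\ i,j\in\NN).
\end{equation}
\item For every $\omega$ such that $T_\omega$ has a branch, there is such a solution of norm at most $64$ that satisfies~\eqref{eq decoding}.
\end{enumerate}
\end{lemma}

\begin{proof}
In (1), $E$ is the projection onto $\CC\eps_0$, and $d$ has the value $D$ by~\eqref{eq stein}. Since $D=\Delta Z$ has dense range, $H_0=0$. By Proposition~\ref{prop coding}, there is a unitary $J\colon\ell^2(\NN^r)\to\ell^2$ that carries the standard operators at some $(c_0,\omega)\in\cC(T)$ to the main operators. After multiplying $J$ by a scalar, $J\eps_0=\eps_0$. By Lemma~\ref{lemma a}, $T_\omega$ has a branch.

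By Neumann series and~\eqref{eq stein}, the last two identities have unique solutions. These have norm at most $(1-\beta)^{-3}=64$ and are given by
\[
V_1\eps_i=\sum_{j,k}\alpha^{i+j+k}J\eps_{(i,j,k,0,\dots,0)},\qquad
V_2\eps_j=\sum_{i,k}\beta^{i+j+k}J\eps_{(i,j,k,0,\dots,0)} .
\]
Computing $\langle P_lV_2\eps_j,V_1\eps_i\rangle$ gives~\eqref{eq decoding}.

For (2), choose a bijection $\pi\colon\NN\to\NN^r$ for which $|\pi(k)|$ is nondecreasing. Then $\pi(0)=0$ and $|\pi(k)|\le k$. We use the unitary $J\eps_{\pi(k)}=\eps_k$ to transport the solution from Proposition~\ref{prop coding}(1) and the square root from Lemma~\ref{lemma a} to $\ell^2$. We take $D$ for $d$, the diagonal contraction with entries $2^{|\pi(k)|-k}$ for $z$, and $V_1,V_2$ as above.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm analytic}]
A set of the stated form is a projection of an arithmetical set, so it is $\Sigma^1_1$.

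Conversely, let $\cP$ be $\Sigma^1_1$, and assume first that it consists of tuples of contractions. Put $m=4h$. To $\omega=(c_1,\dots,c_m)$ we assign the tuple $M(\omega)$ of matrices
\[
M_l(\omega)=\sum_{j=1}^4\mathrm i^{\,j}[c_{4(l-1)+j}]\qquad(1\le l\le h).
\]
The map $M$ is computable, and its image contains all tuples of contractions. By (F1), there is a computable family $T$ such that $T_\omega$ has a branch if and only if $M(\omega)\in\cP$. We add to $G_T$ the identities
\[
d\,x_l\,d=\sum_{j=1}^4\mathrm i^{\,j}\,v_1^*\,p_{4(l-1)+j}\,v_2\qquad(1\le l\le h).
\]
By Lemma~\ref{lemma decoding}, this system has a solution with $s=S$ and $x_l=A_l$ if and only if $A=M(\omega)$ for some $\omega$ such that $T_\omega$ has a branch. This means $A\in\cP$. The system can be replaced by one polynomial.

For general $\cP$, we apply this to the $\Sigma^1_1$ set
\[
\cP'=\{(\lambda\cdot1,\lambda A)\mid A\in\cP,\ 0<\lambda\le1,\ \lambda\|A\|\le1\}.
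\]
This suffices, since $A\in\cP$ if and only if $(Y,YA_1,\dots,YA_h)\in\cP'$ for some $Y$.

Finally, equations with arbitrary operator coefficients define analytic sets. Conversely, every analytic set is $\Sigma^1_1$ in some sequence of zeros and ones. So it is the section of a $\Sigma^1_1$ subset of $\BB(\ell^2)^{h+1}$ at a diagonal projection, which we use as a coefficient.
\end{proof}

\section{Nonlinear claims}\label{sec nonlinear}

We now prove part (3) of Theorem~\ref{thm complexity}. A separable Hilbert space is isomorphic to $\CC^n$ or to $\ell^2$. So the truth of a statement has the form ``for all $A$ there is $B$'', followed by an arithmetical condition on matrices. Hence the set of true statements is $\Pi^1_2$, and it remains to prove hardness for the classes (3a) and (3b). In contrast to Section~\ref{sec analytic}, the claim now has to be solved for every tuple that satisfies the assumptions.

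\begin{proposition}\label{prop hard roots}
For a computable family $T=(T_\omega)_{\omega\in\Omega}$, consider the statement with claim $y^2=a$ whose assumptions are $F_{\cC(T)}$ and
\[
q\delta=\delta z_1,\qquad q^*\delta=\delta z_2,\qquad a-q^2=\delta z_3 .
\]
It is true if and only if every $T_\omega$ has a branch.
\end{proposition}

\begin{proof}
By Proposition~\ref{prop coding} and Lemma~\ref{lemma perturbation}, the standard operators at any point of $\cC(T)$ extend to a solution of the assumptions. Here $Q,Z_1,Z_2,Z_3$ are extended by zero from $\ell^2(\NN^2\times\{0\})$. So, if the statement is true, every $T_\omega$ has a branch by Lemma~\ref{lemma a}.

Conversely, suppose that every $T_\omega$ has a branch, and take any solution of the assumptions. The value $A$ of $a$ is reduced by $H_0$ and $H_1$. On $H_1$, it has a square root by Proposition~\ref{prop coding}(3) and Lemmas~\ref{lemma a} and~\ref{lemma selection}. The space $H_1$ is the closure of the range of $\Delta$. So the first two displayed identities show that it reduces $Q$, and the third shows that $A=Q^2$ on $H_0$.
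\end{proof}

Together with (F1), this proves (3a). For (3b), we let the claim itself replace an arbitrary operator by an isometry or a coisometry, in a way that leaves isometries unchanged.

\begin{proposition}\label{prop hard free}
From an index of a $\Sigma^1_1$ set $\cS\subseteq\RR$, one can compute a polynomial $f$ with integer coefficients such that the following are equivalent.
\begin{enumerate}
\item For all $A_1,A_2$ on any Hilbert space, $f(A_1,A_2,B)=0$ has a solution $B$.
\item For all $A_1,A_2$ on $\ell^2$, $f(A_1,A_2,B)=0$ has a solution $B$.
\item $(0,1]\subseteq\cS$.
\end{enumerate}
\end{proposition}

\begin{proof}
By (F1), we can compute a family $T=(T_\omega)_{\omega\in\Omega}$ such that $T_\omega$ has a branch if and only if $[\omega]_{00}\in\cS$. We add to $G_T$ the identities
\begin{equation}\label{eq free}
s=x_1+w(1-x_1^*x_1),\qquad k(1+x_2^*x_2)=1,\qquad e\,k\,e=e\,v_1^*p_1v_2\,e .
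\end{equation}
All indeterminates except $x_1,x_2$ are unknowns, including $s$. We obtain $f$ by combining the system into one polynomial and clearing denominators.

Clearly, (1) implies (2). Assume (2), and let $\theta\in(0,1]$. Take $A_1=S$ and a scalar $A_2$ with $(1+|A_2|^2)^{-1}=\theta$. Then~\eqref{eq free} forces $s$ to be $S$ and $k$ to be $\theta$. By Lemma~\ref{lemma decoding}(1), $\theta=[\omega]_{00}$ for some $\omega$ such that $T_\omega$ has a branch. Hence $\theta\in\cS$.

Now assume (3), and let $A_1,A_2$ be arbitrary. Extending the partial isometry in the polar decomposition, we write $A_1=U|A_1|$ with $U^*U=1$ or $UU^*=1$. The first two identities of~\eqref{eq free} are satisfied by taking $U$ for $s$ and
\[
W=U(1+|A_1|)^{-1},\qquad K=(1+A_2^*A_2)^{-1}.
\]
Put $\Theta=(1-UU^*)K(1-UU^*)$. It remains to solve $G_T$, with $U$ for $s$, in such a way that $EV_1^*P_1V_2E=\Theta$. This problem depends only on the pair $(U,\Theta)$.

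If $UU^*=1$, then $\Theta=0$. We take the trivial solution of $F_{\cC(T)}$, and zero for $d,z,y,v_1,v_2$.

If $U^*U=1$, then the Wold decomposition writes $U$ as the direct sum of a unitary and of $S\otimes1$ on $\ell^2\otimes L$, where $L=\ker U^*$. On the unitary part, $\Theta$ vanishes and we proceed as before. The restriction of $\Theta$ to $L$ is self-adjoint with spectrum in $(0,1]$. So, on $\ell^2\otimes L$, the pair $(U,\Theta)$ is a direct sum of direct integrals of the pairs $(S,\theta(1-SS^*))$ with $\theta\in(0,1]$. Every such $\theta$ equals $[\omega]_{00}$ for some $\omega$, and $T_\omega$ has a branch by (3). Lemma~\ref{lemma decoding}(2) solves the problem for each of these pairs with norm at most $64$, and Lemma~\ref{lemma selection} finishes the proof.
\end{proof}

Condition (3) is $\Pi^1_2$-complete. Indeed, we can embed the Cantor space computably into $(0,1]$ and add the complement of its image to the set in (F1). This proves part (3b) of Theorem~\ref{thm complexity}.

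Finding an element of prescribed form in an ideal exhibits a solution as a polynomial in the given operators. One might hope to reach all true statements by admitting more general formulas, built from generalized inverses, Borel functional calculus, and limits of sequences. All of these define Borel maps, and so they do not suffice.

\begin{corollary}\label{cor no formula}
There is a polynomial $f$ with integer coefficients such that $f(A_1,A_2,B)=0$ is solvable for all operators $A_1,A_2$, but no Borel map $\Phi$ on $\BB(\ell^2)^2$ satisfies $f(A,\Phi(A))=0$ for all $A$.
\end{corollary}

\begin{proof}
Suppose not. For the polynomials $f$ of Proposition~\ref{prop hard free}, consider the following condition: there is $\zeta\in\{0,1\}^\NN$ such that, for all $A\in\BB(\ell^2)^2$, some solution $B$ is $\Delta^1_1$ in $(\zeta,A)$. It implies (2). It also follows from (1), because by our supposition there is a Borel map giving solutions, and every Borel map is $\Delta^1_1$ in some $\zeta$.

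The class $\Pi^1_1$ is closed under existential quantification over points that are $\Delta^1_1$ in the remaining variables~\cite[4D.3]{Mos09}. So the condition is $\Sigma^1_2$. This contradicts the $\Pi^1_2$-completeness of (3).
\end{proof}

\section{Linear claims}\label{sec linear}

Linear equations pass to weak limits, and this brings their solvability back into the arithmetical hierarchy. We first recall the moment method of~\cite{PNA10} in the form that we need.

Fix assumptions $F$ and positive integers $N,n,k$. A \emph{Gram matrix for $(F,N,n,k)$} is the Gram matrix of the vectors $w(A)\xi_j$, where $A$ is a solution of $F$ with $\|A\|\le N$, the vectors $\xi_1,\dots,\xi_n$ have norm at most $1$, and $w$ runs through the words of length at most $k$ in $X\cup X^*$.

\begin{lemma}\label{lemma moments}
Let $O$ be a relatively open subset of the cone of positive semidefinite matrices, given by a semialgebraic description over $\QQ$. The assertion that all Gram matrices for $(F,N,n,k)$ lie in $O$ is $\Sigma^0_1$, uniformly in all data.
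\end{lemma}

\begin{proof}
Take the vector space whose basis consists of the formal symbols $w\xi_j$, for words $w$ of any length. Consider positive semidefinite forms on it such that $\langle\xi_j,\xi_j\rangle\le1$ and
\[
\langle x\eta,\eta'\rangle=\langle\eta,x^*\eta'\rangle,\qquad \langle x\eta,x\eta\rangle\le N^2\langle\eta,\eta\rangle,\qquad\langle f\eta,\eta'\rangle=0
\]
for all $x\in X\cup X^*$, $f\in F$, and all vectors $\eta,\eta'$. Every choice of $A$ and $\xi_1,\dots,\xi_n$ gives such a form. Conversely, dividing out the null space of such a form and completing gives a solution of norm at most $N$ with the same inner products.

These forms lie in the compact product of discs given by $|\langle w\xi_i,w'\xi_j\rangle|\le N^{|w|+|w'|}$. There, they are defined by a computable sequence of closed semialgebraic constraints, each involving finitely many coordinates. By compactness, the assertion holds if and only if finitely many of the constraints and bounds already imply that the Gram matrix lies in $O$. Each such implication is decidable by Tarski's theorem on real closed fields.
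\end{proof}

For a linear claim $G$ and positive integers $N,C,n$, let $\Psi(N,C,n)$ be the following assertion. For every solution $A$ of $F$ with $\|A\|\le N$ and all $\xi_1,\dots,\xi_n$ of norm at most $1$, there is $B$ with $\|B\|\le C$ and
\begin{equation}\label{eq approximate}
|\langle g(A,B)\xi_i,\xi_j\rangle|<1/n\qquad(g\in G,\ 1\le i,j\le n).
\end{equation}

\begin{proposition}\label{prop linear upper}
The assertion $\Psi(N,C,n)$ is $\Sigma^0_1$, uniformly in all data. The statement $(F,G)$ is true if and only if $\forall N\,\exists C\,\forall n\ \Psi(N,C,n)$.
\end{proposition}

\begin{proof}
Let $k$ bound the degrees in $G$. Let $V$ map the standard basis of a finite-dimensional space to the vectors $w(A)\xi_j$ with $|w|\le k$, and let $\Gamma=V^*V$ be their Gram matrix. As $G$ is linear, the inner products in~\eqref{eq approximate} are fixed linear combinations of entries of $\Gamma$, of $V^*B_lV$, and of $V^*B_l^*V$. By the polar decomposition of $V$, the matrices $V^*B_lV$ with $\|B_l\|\le C$ are exactly the matrices $\Gamma^{1/2}M_l\Gamma^{1/2}$ with $\|M_l\|\le C$. So the existence of $B$ is a semialgebraic condition on $\Gamma$. It is relatively open, because $\Gamma^{1/2}$ depends continuously on $\Gamma$. Now Lemma~\ref{lemma moments} gives the first assertion.

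Suppose that the statement is true, and fix $N$. Assume that for every $C$ there is a solution $A^{(C)}$ of $F$, of norm at most $N$, for which $G$ has no solution with $\|B\|\le C$. The direct sum of all $A^{(C)}$ extends to a solution of $G$ by some $B$. By linearity, the compression of $B$ to each summand solves $G$ there. This is a contradiction for $C\ge\|B\|$. So one bound $C$ works for all $A$ of norm at most $N$, and $\Psi(N,C,n)$ holds for all $n$.

Conversely, let $A$ be a solution of $F$, let $N\ge\|A\|$, and choose $C$ such that $\Psi(N,C,n)$ holds for all $n$. We apply $\Psi(N,C,n)$ to the first $n$ terms of a dense sequence in the unit ball. A subsequence of the resulting tuples converges in the weak operator topology. Its limit solves $G$, since each $g(A,\cdot)$ is continuous in this topology.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm complexity}, parts (1) and (2)]
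Proposition~\ref{prop linear upper} gives the upper bound $\Pi^0_4$. If there are no unknowns, then $C$ plays no role, and the bound becomes $\Pi^0_2$. A polynomial $g$ is positive at all solutions if and only if, for all $N$ and $n$, every number $\langle g(A)\xi,\xi\rangle$ with $\|A\|\le N$ and $\|\xi\|\le1$ has distance less than $1/n$ from $[0,\infty)$. This is $\Pi^0_2$ by Lemma~\ref{lemma moments}.

For the lower bounds, let $\mathcal W\subseteq\NN^2$ be computably enumerable. We apply Proposition~\ref{prop coding}, with $m=0$ and $p=p_0$, to
\[
\cC=\{c\in\Omega\mid c(i,j,k)=0\text{ whenever }(i,j)\in \mathcal W\}.
\]
Under the assumptions $F_\cC$, the claim $p\delta=0$ is true if and only if $\mathcal W=\NN^2$. The same holds for the claim that $-p\delta$ is positive, because $P\Delta$ is always positive. By (F3), this proves (1).

For (2), we add the assumption $p\delta=d_1\delta z$ and claim the range inclusion $p\delta=d_2\delta y$. We show that this statement is true if and only if every row $\{j\mid(i,j)\in \mathcal W\}$ is cofinite. By (F3), the latter problem is $\Pi^0_4$-complete.

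Suppose that all rows are cofinite, and take a solution of the assumptions, with $H_1=\ell^2(\NN^r)\otimes L$. If $P$ fixes a unit vector $\xi\in\eps_n\otimes L$, then $(n_1,n_2)\notin \mathcal W$. Moreover, the added assumption gives $\langle Z\xi,\xi\rangle=2^{n_1}$, so that $2^{n_1}\le\|Z\|$. Only finitely many pairs $(n_1,n_2)$ satisfy both conditions. Hence $D_2^{-1}P$ is bounded on $H_1$. Extended by zero on $H_0$, it solves the claim.

Suppose now that row $i$ is not cofinite. Let $c\in\cC$ be the indicator function of $\{(i,j,k)\mid (i,j)\notin \mathcal W\}$. The standard operators at $c$ satisfy the added assumption with $Z=2^iP$. A solution $Y$ of the claim would have a diagonal entry $2^j$ for every $j$ outside row $i$, which is impossible.
\end{proof}

\section{Nonseparable spaces}\label{sec nonseparable}

The lower bounds above did not use separability. The upper bound $\Pi^1_2$ did. Although every tuple of operators is a direct sum of tuples on separable spaces, solutions of a nonlinear claim on the summands need not be uniformly bounded. Theorem~\ref{thm continuum} exploits this.

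\begin{proof}[Proof of Theorem~\ref{thm continuum}]
Assume that $2^{\aleph_0}<\aleph_\omega$, and let $A,S_1,S_2$ act on $H$. We decompose $H$ into separable reducing subspaces and choose a maximal family of disjoint pairs of unitarily equivalent summands. Let $V$ map the first member of each pair onto the second by such an equivalence, and let it vanish on all other summands. Then $V$ has the required commutation properties and $V^2=0$. The operator $1-V^*V-VV^*$ projects onto the sum $H'$ of the unpaired summands. These are pairwise inequivalent, and there are only $2^{\aleph_0}$ triples on separable spaces up to equivalence. Hence $\dim H'\le2^{\aleph_0}$.

The operator $B$ is self-adjoint and commutes with $S_1$ and $S_2$. Let $K_n\subseteq H'$ be its spectral subspace for $\{\lambda\mid|\lambda|\ge1/n\}$. It is invariant under two isometries with orthogonal ranges, so it is zero or infinite-dimensional. By assumption, there are only finitely many infinite cardinals up to $2^{\aleph_0}$. Thus the dimension of $K_n$ is constant from some $n$ on, and we fix such an $n$. The closure $K$ of the range of $B$ is the closure of $\bigcup_jK_j$, so $\dim K=\dim K_n$.

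Let $Z$ be a partial isometry from $K$ onto $K_n$. Let $Y=Z^*B'$, where $B'$ inverts $B$ on $K_n$ and vanishes on $K_n^\perp$. Then $YBZ$ is the projection onto $K$, and therefore $YBZB=B$.

Now assume that $2^{\aleph_0}\ge\aleph_\omega$. Choose $\Lambda\subseteq(0,1]$ with exactly $\aleph_n$ points in $(\frac1{n+1},\frac1n]$ for each $n\ge1$. On $H=\ell^2(\Lambda\times\NN)$, which has dimension $\aleph_\omega$, define
\[
A\eps_{\lambda,k}=\lambda\eps_{\lambda,k},\qquad S_j\eps_{\lambda,k}=\eps_{\lambda,2k+j}\quad(j=1,2).
\]
These operators satisfy the assumptions. Suppose that $V,Y,Z$ exist. On each eigenspace of $A$, the operator $1-S_1S_1^*-S_2S_2^*$ is the rank-one projection onto a vector that is cyclic for $S_1,S_2$. So $V$ is a scalar on each eigenspace, and $V^2=0$ gives $V=0$. Thus $B=A$. Since $A$ has dense range, $YAZ=1$.

Let $\Pi_n$ be the spectral projection of $A$ for $[1/n,1]$. Since $\|A-A\Pi_n\|\le1/n$, the operator $YA\Pi_nZ$ is invertible for large $n$. But it factors through the range of $\Pi_n$, whose dimension is at most $\aleph_n<\dim H$. This is a contradiction.

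Both $2^{\aleph_0}=\aleph_1$ and $2^{\aleph_0}>\aleph_\omega$ are consistent relative to ZFC~\cite{Jec03}, which gives the independence.
\end{proof}

We do not know the exact complexity of the set of statements that hold on all Hilbert spaces. It also remains open to characterize the properties that can be expressed by identities without any operator coefficient.

\begin{thebibliography}{99}

\bibitem{AMS92}
Aharoni, R., Magidor, M., and Shore, R.~A.,
\emph{On the strength of K\"onig's duality theorem for infinite bipartite graphs},
J.\ Combin.\ Theory Ser.\ B \textbf{54}, pp.~257--290, 1992.

\bibitem{CM87}
Conway, J.~B.~and Morrel, B.~B.,
\emph{Roots and logarithms of bounded operators on Hilbert space},
J.\ Funct.\ Anal.\ \textbf{70}, pp.~171--193, 1987.

\bibitem{Dou66}
Douglas, R.~G.,
\emph{On majorization, factorization, and range inclusion of operators on Hilbert space},
Proc.\ Amer.\ Math.\ Soc.\ \textbf{17}, pp.~413--415, 1966.

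\bibitem{DM26}
Douglas, S.~and Mghirbi, N.,
\emph{A trace costs one quantifier: the exact complexity of perfect play in nonlocal games},
arXiv:2611.10481, 2026.

\bibitem{Fri21}
Fritz, T.,
\emph{Quantum logic is undecidable},
Arch.\ Math.\ Logic \textbf{60}, pp.~329--341, 2021.

\bibitem{FNT14}
Fritz, T., Netzer, T., and Thom, A.,
\emph{Can you compute the operator norm?},
Proc.\ Amer.\ Math.\ Soc.\ \textbf{142}, pp.~4265--4276, 2014.

\bibitem{GP07}
Gartside, P.~and Peji\'c, B.,
\emph{The complexity of the set of squares in the homeomorphism group of the circle},
Fund.\ Math.\ \textbf{195}, pp.~125--134, 2007.

\bibitem{HLS53}
Halmos, P.~R., Lumer, G., and Sch\"affer, J.~J.,
\emph{Square roots of operators},
Proc.\ Amer.\ Math.\ Soc.\ \textbf{4}, pp.~142--149, 1953.

\bibitem{HRR21}
Hofstadler, C., Raab, C.~G., and Regensburger, G.,
\emph{Computing elements of certain form in ideals to prove properties of operators},
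Math.\ Comput.\ Sci.\ \textbf{16}, 2022.

\bibitem{HRR22}
Hofstadler, C., Raab, C.~G., and Regensburger, G.,
\emph{Universal truth of operator statements via ideal membership},
arXiv:2212.11662, 2022.

\bibitem{Jec03}
Jech, T.,
\emph{Set Theory}, third edition, Springer, Berlin, 2003.

\bibitem{Kec95}
Kechris, A.~S.,
\emph{Classical Descriptive Set Theory},
Springer, New York, 1995.

\bibitem{Mat93}
Matiyasevich, Yu.~V.,
\emph{Hilbert's Tenth Problem},
MIT Press, Cambridge, 1993.

\bibitem{MSZ23}
Mehta, A., Slofstra, W., and Zhao, Y.,
\emph{Positivity is undecidable in tensor products of free algebras},
arXiv:2312.05617, 2023.

\bibitem{Min67}
Minsky, M.~L.,
\emph{Computation: Finite and Infinite Machines},
Prentice-Hall, Englewood Cliffs, 1967.

\bibitem{Mos09}
Moschovakis, Y.~N.,
\emph{Descriptive Set Theory}, second edition,
American Mathematical Society, Providence, 2009.

\bibitem{MNY22}
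Mousavi, H., Nezhadi, S.~S., and Yuen, H.,
\emph{Nonlocal games, compression theorems, and the arithmetical hierarchy},
in \emph{Proceedings of the 54th ACM Symposium on Theory of Computing}, 2022.

\bibitem{PNA10}
Pironio, S., Navascu\'es, M., and Ac\'in, A.,
\emph{Convergent relaxations of polynomial optimization problems with noncommuting variables},
SIAM J.\ Optim.\ \textbf{20}, pp.~2157--2180, 2010.

\bibitem{Soa87}
Soare, R.~I.,
\emph{Recursively Enumerable Sets and Degrees},
Springer, Berlin, 1987.

\end{thebibliography}
\end{document}
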